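\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\eps}{\varepsilon}

\title{Online Packet Scheduling Below the Golden Ratio\\
for Merges of Anti-Agreeable Value Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bounded-delay model, packets with values and deadlines arrive online, and one packet can be sent per step. The best deterministic competitive ratio is $\phi \approx 1.618$. It drops to $1$ for an \emph{anti-agreeable value} flow, in which values never increase over time. We ask how much of this advantage survives when $k$ such flows, with arbitrary deadlines, share one buffer. We show that the best deterministic ratio is $\phi - 2^{-\Theta(k)}$: it lies between $\phi - \phi^{-k/2}$ and $\phi - 9^{-k}/160$. One algorithm achieves the upper bound for all $k$, without knowing $k$ or the flows. The same bounds hold for instances with at most $k$ distinct values. For at most three distinct values, a second algorithm achieves the optimal deterministic ratio $3/2$.
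\end{abstract}

\section{Model Description}

We work in the \emph{bounded-delay model}~\cite{Hajek, Kesselman}. An instance is a finite set of packets. A packet $p$ has a release time $r_p \in \mathbb Z^+$, an integer deadline $d_p \ge r_p$, and a value $v_p > 0$, all revealed at time $r_p$. It is \emph{pending} from $r_p$ until it is sent or its deadline has passed. In each step $t = 1, 2, \ldots$, an algorithm may send one pending packet and gain its value. An online algorithm is \emph{$R$-competitive} on a class of instances if, on each of them, the offline optimum is at most $R$ times its gain. All algorithms in this paper are deterministic.

For general instances, the best ratio is $\phi = (1 + \sqrt 5)/2$. The lower bound appears in~\cite{Hajek, ChinFung}, and Vesel\'y, Chrobak, Je\.z and Sgall~\cite{VCJS} matched it with their algorithm PlanM. Li~\cite{Li} studied the algorithm MG on instances in which two packet parameters are ordered alike or oppositely. He called an instance \emph{anti-agreeable value} if $r_p \le r_q$ implies $v_p \ge v_q$, and showed that MG with parameter $\alpha = \infty$ is $1$-competitive on such instances.

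A buffer usually serves several sources, and this ordering is lost when their traffic is merged. So is MG's guarantee. Release packets of values $1$ and $M > 1$ in step $1$, with deadlines $1$ and $2$, and another packet of value $M$ and deadline $2$ in step $2$. This is a merge of two anti-agreeable value instances, and MG with $\alpha = \infty$ gains $1 + M$ out of $2M$. We ask whether a fixed number of such sources is already as hard as the general model. We consider the following variants, in which deadlines are unrestricted.

\begin{itemize}
\item \emph{$k$-flow} setting. The instance is a union of $k$ anti-agreeable value instances, called \emph{flows}. Packets are not labeled with their flows.

\item \emph{$k$-value} setting. The instance has at most $k$ distinct values. This is a special case of the $k$-flow setting, with one flow per value.
\end{itemize}

The \emph{height} of an instance is the length of a longest sequence of packets whose release times and values both strictly increase. Such a sequence has at most one packet from each flow, so a $k$-flow instance has height at most $k$. Our upper bound for $k$ flows uses only this property.

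The closest earlier results concern the $k$-value setting. For two values, the best ratio is $\sqrt 2$ (see~\cite{EW} and the account in~\cite{DK}). Hajek's construction~\cite{Hajek} gives a lower bound $\theta_k < \phi$ with $k$ values, where $\theta_2 = \sqrt 2$ and $\theta_3 = 3/2$. Genalti, Azize and Perchet~\cite{GAP} recently matched $\theta_k$ on \emph{$2$-bounded} instances, those with $d_p \le r_p + 1$ for all $p$. With arbitrary deadlines, we know of no earlier ratio below $\phi$ for two flows or for three values.

Table~\ref{tbl} lists the bounds. They determine the distance from $\phi$ up to a constant factor in the exponent. We have not optimized the constants, and we do not determine the exact ratio for $k \ge 2$ flows or for $k \ge 4$ values.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
models & upper bounds & lower bounds & notes \\ \hline \hline
general & $\phi$~\cite{VCJS} & $\phi$~\cite{Hajek, ChinFung} & refined in Theorem~\ref{thm:general} \\ \hline
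one flow & $1$~\cite{Li} & $1$ & \\ \hline
$k$ flows, or $k$ values & $\phi - 9^{-k}/160$ & $\phi - \phi^{-k/2}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower} \\ \hline
$k$ values, $2$-bounded & $\theta_k$~\cite{GAP} & $\theta_k$~\cite{Hajek} & \\ \hline
two values & $\sqrt 2$~\cite{EW} & $\sqrt 2$~\cite{Hajek} & \\ \hline
three values & $3/2$ & $3/2$~\cite{Hajek} & Theorem~\ref{thm:three} \\ \hline
\end{tabular}
\caption{Bounds on the best deterministic competitive ratio. The upper bounds without citations are new. The bound $\phi - \phi^{-k/2}$ is an estimate for Hajek's construction.}
\label{tbl}
\end{table}

Section~\ref{sec:alg} describes our main algorithm, DG (`Discounted Greedy'). Section~\ref{sec:analysis} proves the bounds.

\section{Algorithm DG}
\label{sec:alg}

Like MG, DG sends a packet of an optimal provisional schedule. From PlanM~\cite{VCJS} it takes the idea of scoring a packet by its own value and that of its substitute, and the idea of decreasing deadlines. From Englert and Westermann~\cite{EW}, who introduced substitutes under the name of suppressed packets, it takes a remembered level for each future slot, which we call a floor. Thresholds that change along a run of increasing values are used in~\cite{GAP} for $2$-bounded instances.

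PlanM may raise the values and shift the deadlines of a whole sequence of packets. DG never changes a value, and it changes at most one deadline per step. This lets us add a small value-dependent \emph{discount} to the scores, which produces a surplus in every step that sends a packet.

\paragraph{Provisional schedules.}
From now on, $d_p$ is the deadline currently recorded by the algorithm. Let $H$ exceed all deadlines of the instance. We assume that an ample supply of \emph{dummy} packets, with value $0$ and deadline $H$, is always pending. Sending one means staying idle. The decisions below do not depend on the choice of $H$. We write $Y - y + q$ for $(Y \setminus \{y\}) \cup \{q\}$, and $w^+$ for $\max\{w, 0\}$.

A set $Y$ of pending packets is \emph{feasible} at time $t$ if, for each slot $s \ge t$, at most $s - t + 1$ of its packets have deadlines at most $s$. Slot $s$ is \emph{tight} if equality holds. A feasible set is \emph{full} if $H$ is tight. For a full set $Y$, let $\nx_Y(s)$ be its first tight slot that is at least $s$. The full sets are the bases of the usual scheduling matroid, and we use three standard facts.

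\begin{remark}
\label{rem}
Let $Y$ and $Z$ be full at time $t$.
\begin{enumerate}
\item[(a)] For $y \in Y$ and $q \notin Y$, the set $Y - y + q$ is full if and only if $d_y \le \nx_Y(d_q)$.
\item[(b)] For each $y \in Y \setminus Z$, there is $z \in Z \setminus Y$ such that $Y - y + z$ and $Z - z + y$ are both full (symmetric exchange~\cite{Brualdi}).
\item[(c)] A set is full at time $t + 1$ if and only if adding an auxiliary packet with deadline $t$ makes it full at time $t$.
\end{enumerate}
\end{remark}

After the arrivals of step $t$, let $P$ be an \emph{optimal provisional schedule}, that is, a full set of maximum value, and write $\nx = \nx_P$. The \emph{first segment} consists of the packets of $P$ with deadlines at most $\nx(t)$. Define
\[
m(s) = \min\{v_y : y \in P, \ d_y \le \nx(s)\}, \qquad \ell = m(t).
\]
The function $m$ is non-increasing. For $y \in P$, define a value $\rho(y)$ and a tight slot $\gamma(y) \ge d_y$ as follows.
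\begin{itemize}
\item If $y$ is in the first segment, then $\rho(y) = \ell$ and $\gamma(y) = \nx(t)$.
\item Otherwise, the \emph{substitute} of $y$ is a highest-value pending packet $c \notin P$ with $\nx(d_c) \ge d_y$. We set $\rho(y) = v_c$ and $\gamma(y) = \nx(d_c)$.
\end{itemize}
Remark~\ref{rem}(a) and the optimality of $P$ give
\begin{equation}
\label{eq:basic}
v_q \le m(d_q) \le \ell \quad (q \notin P), \qquad \rho(y) \le m(d_y) \le v_y \quad (y \in P).
\end{equation}
It follows from the definitions and~\eqref{eq:basic} that $\rho(y)$ is non-increasing in $d_y$, and that
\begin{equation}
\label{eq:range}
v_g \ge \rho(g) \ge \rho(y) \qquad \text{for all } g, y \in P \text{ with } d_g \le \gamma(y).
\end{equation}

\paragraph{Floors and discounts.}
DG stores a \emph{floor} $\mu(s)$ for each slot $s$, initially $0$. It also stores a \emph{discount} $\eps(w)$ for each $w \ge 0$, initially $\eps_0 = 1/80$. Both functions always have finitely many pieces, and $\mu$ is always non-increasing in $s$. Put
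\[
N(w) = \eps(w)\, w, \qquad u(w) = w/\phi - N(w).
\]
The \emph{score} of $y \in P$ is $v_y - u(v_y) + u(\rho(y))$. With zero discounts, this would be proportional to PlanM's score $v_y + \phi \rho(y)$. Algorithm~\ref{alg} gives one step of DG.

\begin{algorithm}[ht]
\caption{DG$(t)$}
\label{alg}
\begin{algorithmic}[1]
\STATE Compute $P$. Set $\mu(s) \gets \max\{\mu(s), m(s)\}$ for $t \le s \le H$.
\STATE Let $W$ be the highest pending value and $V = W/3$. If $W > 0$, then for all $w > V$ set
\[
\eps(w) \gets \min\bigl\{\eps(w), \ \eps(V)\, V^2 / \min\{w, W\}^2\bigr\}.
\]
\STATE Let $\sigma$ be the highest score in $P$.
\IF{$\sigma > \mu(t)$}
\STATE let $p$ be a packet of score $\sigma$;
\ELSE
\STATE let $p$ be a highest-value packet of the first segment.
\ENDIF
\STATE Among the packets $g \in P$ with $d_g \le \gamma(p)$, let $h$ maximize
\[
\xi(g) = (v_g - \mu(d_g))^+ - u(v_g) + u(\rho(p)).
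\]
If $\xi(h) \le \max\{0, \xi(p)\}$, take $h = p$ instead.
\STATE Send $p$. If $h \ne p$, set $d_h \gets d_p$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:discount}
At all times, $\eps(w)$ is positive and non-increasing in $w$, and $w^2 \eps(w)$ is non-decreasing. For $0 \le w < w'$,
\begin{equation}
\label{eq:lip}
-\eps_0 (w' - w) \le N(w') - N(w) \le \eps(w') (w' - w).
\end{equation}
In particular, $u(w)$ and $w - u(w)$ are strictly increasing. After line 2, the product $w N(w)$ is constant on $[W/3, W]$.
\end{lemma}

\begin{proof}
On $[V, \infty)$, line 2 takes the minimum of two positive functions that have both monotonicity properties and agree at $V$. So the properties persist. On $[V, W]$ the second function attains the minimum, because $w^2 \eps(w) \ge V^2 \eps(V)$. This proves the last claim.

The upper bound in~\eqref{eq:lip} follows from $\eps(w) \ge \eps(w')$. For the lower bound, $w' N(w') \ge w N(w)$ gives $N(w) - N(w') \le N(w)(1 - w/w') \le \eps_0 (w' - w)$.
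\end{proof}

The next lemma shows, among other things, that DG never extends a deadline.

\begin{lemma}
\label{lem:h}
We have $\rho(p) \le v_h \le v_p$. If $h \ne p$, then $d_h > d_p$ before the deadline is changed.
\end{lemma}

\begin{proof}
Let $g \in P$ with $d_g \le \gamma(p)$. By~\eqref{eq:range}, $v_g \ge \rho(g) \ge \rho(p)$. If $p$ has the highest score, then $v_g - u(v_g) \le v_p - u(v_p)$, and hence $v_g \le v_p$. Otherwise $g$ is in the first segment, and again $v_g \le v_p$.

Suppose also that $d_g \le d_p$ and $\xi(g) > 0$. Then $v_g > \mu(d_g) \ge \mu(d_p)$, so
\[
\xi(g) = v_g - u(v_g) - \mu(d_g) + u(\rho(p)) \le \xi(p).
\]
Thus a packet $h \ne p$ chosen by DG has $d_h > d_p$.
\end{proof}

\section{Analysis}
\label{sec:analysis}

Fix an optimal offline schedule OPT for the original instance. At any moment, let $o_s$ be the value of the packet that OPT sends in slot $s$ if that packet has been released, and $0$ otherwise.

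Both upper-bound proofs maintain two disjoint collections of the online algorithm's pending packets. The first consists of \emph{covers}. A slot $s$ may have one cover, whose deadline must be at least $s$, and different slots have different covers. We write $A_s$ for the value of the cover of $s$, or $0$ if there is none. When a packet that OPT sends in slot $s$ is released, it becomes the cover of $s$. The second collection is a feasible \emph{backup set} $B$, and we write $u(B) = \sum_{b \in B} u(v_b)$. These collections are adapted from the adversary's stash and the backup plan in the journal version of~\cite{VCJS}.

\begin{lemma}
\label{lem:exchange}
Let $B$ be full at time $t$, and let $e$ be in the first segment of $P$.
\begin{enumerate}
\item[(a)] For $j \in P \setminus B$, there is $f \in B$ with $v_f \le \rho(j)$ such that $B - f + j$ is full.
\item[(b)] There is $b \in B$, with $b = e$ or $b \notin P$, such that $B - b$ is full at time $t + 1$.
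\item[(c)] Let $p, h \in P$ with $d_p \le d_h \le \gamma(p)$. Put $Q = P - h$ if $p$ is in the first segment. Otherwise put $Q = P - e - h + c$, where $c$ is the substitute of $p$. Then $Q$ is full at time $t + 1$. Exactly $\gamma(p) - t$ of its packets have deadlines at most $\gamma(p)$, and their values are at least $\rho(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Symmetric exchange gives $f \in B \setminus P$ such that $B - f + j$ and $P - j + f$ are full. Thus $d_j \le \nx(d_f)$. Also $v_f \le \ell$ by~\eqref{eq:basic}. So $v_f \le \rho(j)$ in both cases of the definition of $\rho$.

(b) Let $z$ be an auxiliary packet with deadline $t$. The set $P - e + z$ is full. Exchange $z$ with a packet of $B$ by Remark~\ref{rem}(b), and apply Remark~\ref{rem}(c).

(c) In the first case, $P - h + z$ is full. In the second, $P - h + c$ is full, and its first tight slot is still $\nx(t)$ because $d_h, d_c > \nx(t)$. Hence $Q + z$ is full in both cases. All packets removed or added have deadlines at most $\gamma(p)$, which is tight for $P$. This gives the count, and~\eqref{eq:range} gives the bound on values.
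\end{proof}

\subsection{The general setting}

Let $p_t$ be the packet that DG sends in step $t$, and let $\eps_t$ be the discount function after line 2 of that step.

\begin{theorem}
\label{thm:general}
On every instance, the total value of OPT is at most
\[
\sum_t \Bigl(\phi - \tfrac12\, \eps_t(v_{p_t})\Bigr) v_{p_t}.
\]
\end{theorem}

\begin{proof}
The floors may be higher than the values in DG's buffer can support. We measure the shortfall of a feasible set $Y$ at time $t$ by its \emph{debt}
\[
D(Y) = \sum_{s = t}^{H} \mu(s) - \sum_{y \in Y} \min\{v_y, \mu(d_y)\}.
\]
For $\theta > 0$, let $L_\theta$ be the last slot in $[t, H]$ with floor at least $\theta$, or $t - 1$ if there is none. Then $D(Y) = \int_0^\infty D_\theta(Y)\, d\theta$, where
\[
D_\theta(Y) = (L_\theta - t + 1) - |\{y \in Y : v_y \ge \theta, \ d_y \le L_\theta\}| \ge 0.
\]

We keep $B$ full. We also keep a full set $Y$, which may overlap both $B$ and the covers. The potential is
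\[
\Psi = u(B) - \sum_{s = t}^{H} \bigl(o_s - \max\{\mu(s), A_s\}\bigr)^+ - D(Y).
\]
Initially, $B$ and $Y$ consist of dummies and $\Psi = 0$. At time $H$ only dummies remain, so $\Psi \le 0$. It suffices to prove that arrivals do not decrease $\Psi$, and that the change $\Delta\Psi$ during the delivery of step $t$ satisfies
\begin{equation}
\label{eq:goal}
o_t - \Delta\Psi \le \phi\, v_p - \tfrac12 N(v_p).
\end{equation}

\subsubsection*{Packet arrivals.}

Here we account for the new packets and for lines 1 and 2, and we replace $Y$ by $P$. A new packet of OPT covers its own slot, so the term of that slot stays zero. Raising floors can only decrease the middle sum. Line 2 can only increase $u(B)$. It remains to show that the new debt of $P$ is at most the old debt of $Y$.

Fix $\theta > 0$, and let $L$ be the old value of $L_\theta$. Let $\tau$ be the last slot with $m(\tau) \ge \theta$, or $t - 1$ if there is none. The new value of $L_\theta$ is $\max\{L, \tau\}$. Since $\tau$ is tight or equals $t - 1$, the set $P$ has $\tau - t + 1$ packets with deadlines at most $\tau$, all of value at least $\theta$.

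If $\tau \ge L$, the new $D_\theta(P)$ is therefore zero. Suppose that $\tau < L$. The set $Y$ has at most $\tau - t + 1$ packets with deadlines at most $\tau$. By~\eqref{eq:basic}, every pending packet with a later deadline and value at least $\theta$ belongs to $P$. Hence $D_\theta(P) \le D_\theta(Y)$. Integrating over $\theta$ proves the claim.

\subsubsection*{Packet deliveries.}

Write $v = v_p$, $\rho = \rho(p)$, $\gamma = \gamma(p)$, and
\[
E = \max\bigl(\{0\} \cup \{\xi(g) : g \in P, \ d_g \le \gamma\}\bigr).
\]
Thus $E = \xi(h)$ if $h \ne p$, and $E = \max\{0, \xi(p)\}$ if $h = p$. If $p$ is in the first segment, put $e = h$. Otherwise let $e$ be a packet of value $\ell$ in the first segment. Let $Q$ be the set in Lemma~\ref{lem:exchange}(c).

We call $o_t - \Delta\Psi$ the \emph{cost}, and we bound it in four stages. Since $\mu$ is non-increasing, withdrawing a cover $g$ from its slot costs at most $(v_g - \mu(d_g))^+$.

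\paragraph{Stage 1: closing slot $t$.}
We pay $o_t$, delete the terms with $s = t$ from the middle sum and from the debt, and free the cover $j$ of slot $t$, if there is one. This costs at most $(A_t - \mu(t))^+$. If $A_t > \mu(t)$, then $v_j > \ell$, so $j \in P \setminus B$. In this case we insert $j$ into $B$ by Lemma~\ref{lem:exchange}(a), which recovers at least $u(v_j) - u(\rho(j))$. In all cases, the stage costs at most $(\sigma - \mu(t))^+$.

\paragraph{Stage 2: advancing the time.}
We remove from $B$ the packet $b$ of Lemma~\ref{lem:exchange}(b). Either $v_b \le \ell$, or $b = e = h$. We charge $u(\ell)$ here, and in the latter case we leave the remainder $u(v_h) - u(\ell)$ to Stage 3.

We also replace $Y = P$ by $Q$. Losing $h$ raises the debt by $\min\{v_h, \mu(d_h)\}$, which we leave to Stage 3 as well. If $p$ is outside the first segment, losing $e$ raises the debt by at most $\ell$, and gaining $c$ lowers it by $\rho$, because $\mu(d_c) \ge m(d_c) \ge \rho$. If $p$ is in the first segment, then $\ell = \rho$. So the stage is charged at most $u(\ell) + \ell - \rho$.

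\paragraph{Stage 3: deleting $h$.}
We claim that removing $h$ from the covers and from $B$, together with the amounts left from Stage 2, costs at most
\begin{equation}
\label{eq:delete}
\min\{v_h, \mu(d_h)\} + u(v_h) - u(\rho) + E \ = \ v_h + E - \xi(h).
\end{equation}
If $b = e = h$, this holds because $\rho = \ell$ and $E \ge 0$. In any other case in which $h$ is now outside $B$, the cost is at most $\min\{v_h, \mu(d_h)\} + (v_h - \mu(d_h))^+ = v_h$, and $E \ge \xi(h)$.

Suppose that $h \in B$. Both $B$ and $Q$ are full at time $t + 1$, and $h \notin Q$. Symmetric exchange gives $g \in Q \setminus B$ such that $B - h + g$ and $Q - g + h$ are full. Slot $\gamma \ge d_h$ is tight for $Q$, so $d_g \le \gamma$ by Remark~\ref{rem}(a). We replace $h$ by $g$ in $B$, first withdrawing $g$ if it is a cover. This costs at most
\[
u(v_h) - u(v_g) + (v_g - \mu(d_g))^+ = u(v_h) - u(\rho) + \xi(g).
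\]
If $g \in P$, then $\xi(g) \le E$. Otherwise $g = c$, and the formula for $\xi$ gives $\xi(c) = 0 \le E$. This proves~\eqref{eq:delete}.

\paragraph{Stage 4: putting $h$ in the place of $p$.}
If $h = p$, nothing remains to be done, and~\eqref{eq:delete} equals $\max\{v, v - \xi(p)\}$. We show that the same quantity bounds Stages 3 and 4 together when $h \ne p$.

In that case Stage 3 costs at most $v_h$. DG gives $h$ the deadline $d_p$, so $h$ can replace $p$ in $Y$, and also in $B$ or as a cover. The effect is to lower the value of $p$ from $v$ to $v_h$. Put $\mu_p = \mu(d_p)$. The debt rises by $\min\{v, \mu_p\} - \min\{v_h, \mu_p\}$. If $p$ is a cover, its slot has floor at least $\mu_p$, so the middle sum rises by at most $(v - \mu_p)^+ - (v_h - \mu_p)^+$. Hence, if $p \notin B$, the two stages cost at most $v_h + (v - v_h) = v$.

If $p \in B$, they cost at most
\[
u(v) + \min\{v, \mu_p\} + \psi(v_h), \qquad \text{where } \psi(w) = (w - \mu_p)^+ - u(w).
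\]
The function $\psi$ decreases up to $\mu_p$ and increases afterwards. By Lemma~\ref{lem:h}, $\psi(v_h) \le \max\{\psi(v), \psi(\rho)\}$. Substituting $\psi(v)$ gives $v$. Substituting $\psi(\rho)$ gives $v - \xi(p)$, because $\rho \le \mu_p$.

\paragraph{The total cost.}
The covers, $B$ and $Y$ now consist of packets pending at time $t + 1$ and have all the required properties. We have shown that
\begin{equation}
\label{eq:cost}
o_t - \Delta\Psi \le (\sigma - \mu(t))^+ + u(\ell) + \ell - \rho + \max\{v, \ v - \xi(p)\}.
\end{equation}

Assume that $\sigma \le \mu(t)$. Then $\rho = \ell \le v$ and $-\xi(p) \le u(v) - u(\ell)$. The cost is at most $v + u(v) = \phi v - N(v)$, which gives~\eqref{eq:goal}.

Assume that $\sigma > \mu(t)$. Then $\xi(p) \ge \sigma - \mu(t) > 0$ and $v \ge \sigma > \mu(t) \ge \ell$. By~\eqref{eq:cost}, the cost is at most $\sigma - \rho + u(\ell) + v$. Put $\delta = N(v) - N(\rho)$. The definition of the score gives $\phi\sigma = v/\phi + \rho + \phi\delta$. So the surplus $S = \phi v - (o_t - \Delta\Psi)$ satisfies
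\[
S \ \ge \ v/\phi + \rho - \sigma - u(\ell) \ = \ (\sigma - \ell)/\phi + N(\ell) - \phi\delta.
\]
We show that $S \ge N(v)/2$.

\begin{itemize}
\item Assume that $\ell < W/3$. Some packet of value $W$ is in $P$, so $\sigma \ge W - u(W) \ge W/\phi^2$. Also $\delta \le N(v) \le W/80$. Therefore
\[
S \ge \Bigl(\frac{1}{\phi^3} - \frac{1}{3\phi} - \frac{\phi}{80}\Bigr) W \ge 0.009\, W \ge \frac{W}{160} \ge \frac{N(v)}{2}.
\]

\item Assume that $\ell \ge W/3$. Put $x = v/\ell$. By Lemma~\ref{lem:discount}, $N(\ell) = x N(v)$. By~\eqref{eq:lip},
\[
v - \ell \ge v - \sigma = u(v) - u(\rho) \ge (1/\phi - \eps_0)(v - \rho) \ge 0.6\,(v - \rho).
\]
Using~\eqref{eq:lip} again, $\phi\delta \le \phi\, \eps(v)(v - \rho) \le 2.7\,(1 - 1/x) N(v)$. Therefore
\[
S \ge \Bigl(x + \frac{2.7}{x} - 2.7\Bigr) N(v) \ge \bigl(2\sqrt{2.7} - 2.7\bigr) N(v) \ge \frac{N(v)}{2}.
\]
\end{itemize}
This proves~\eqref{eq:goal}. Summing over $t = 1, \ldots, H - 1$ proves the theorem.
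\end{proof}

Since discounts are positive, Theorem~\ref{thm:general} contains the upper bound $\phi$ of~\cite{VCJS}. To go below $\phi$, we bound how small the discounts can become.

\subsection{The $k$-flow setting}

\begin{theorem}
\label{thm:upper}
For every $k \ge 1$, DG is $(\phi - 9^{-k}/160)$-competitive on instances of height at most $k$. In particular, this holds in the $k$-flow and $k$-value settings.
\end{theorem}

\begin{proof}
Let $W_t$ be the value of $W$ in step $t$. Let $\lambda_t(w)$ be the length of a longest strictly increasing subsequence of $W_1, \ldots, W_t$ whose terms lie in the interval $(0, 3w)$. We show by induction that
\[
\eps_t(w) \ge 9^{-\lambda_t(w)}/80 \qquad \text{for all } w \ge 0.
\]
This holds before the first step. If step $t$ changes $\eps(w)$, then $0 < W_t < 3w$ and $\eps_t(w) \ge \eps_{t-1}(W_t/3)/9$. A subsequence counted by $\lambda_{t-1}(W_t/3)$ has all its terms below $W_t$, so $W_t$ can be appended to it. Thus $\lambda_t(w) \ge \lambda_{t-1}(W_t/3) + 1$, which completes the induction.

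Now let $t_1 < \cdots < t_n$ and $0 < W_{t_1} < \cdots < W_{t_n}$. Choose a packet $q_i$ of value $W_{t_i}$ pending in step $t_i$. If $q_{i+1}$ had been released by step $t_i$, it would have been pending then, contrary to the definition of $W_{t_i}$. Hence $r_{q_i} \le t_i < r_{q_{i+1}}$, and $n$ is at most the height. So every discount is at least $9^{-k}/80$, and Theorem~\ref{thm:general} gives the result.
\end{proof}

The exponential dependence on $k$ is necessary. The instances below are those of Hajek~\cite{Hajek}, with values chosen to make the rate explicit.

\begin{theorem}
\label{thm:lower}
For $k \ge 2$, no deterministic algorithm has a ratio below $\phi - \phi^{-k/2}$ in the $k$-value setting, or in the $k$-flow setting, even if it knows the values in advance.
\end{theorem}

\begin{proof}
Put $\eta = \phi^{-k/2}$ and $w_i = \phi^i + \eta\phi^{2i}$ for $0 \le i < k$. The partial sums are
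\[
T_i = w_0 + \cdots + w_i = \phi^{i+2} - \phi + \eta\,(\phi^{2i+1} - 1/\phi),
\]
and this formula also gives $T_{-1} = 0$. In step $i \le k$, the adversary releases a packet of value $w_{i-1}$ and deadline $i$. If $i < k$, it also releases a packet of value $w_i$ and deadline $i + 1$. If the algorithm sends this second packet in step $i$, the input ends.

Assume that this happens in step $i < k$. The algorithm gains at most $U = T_{i-2} + w_i$. The adversary sends $w_1, \ldots, w_{i-1}$ in the first $i - 1$ steps, followed by both packets of step $i$. It gains $O = T_i - w_0 + w_{i-1}$. Since $1 + \phi^3 = 2\phi^2$,
\[
U = 2\phi^i - \phi + \eta\,(2\phi^{2i-1} - 1/\phi), \qquad O = 2\phi^{i+1} - \phi^2 + \eta\,(2\phi^{2i} - \phi).
\]
Hence $\phi U - O = \eta/\phi \le \eta U$.

Assume that it never happens. The algorithm gains at most $U = T_{k-1}$. The adversary sends $w_1, \ldots, w_{k-1}$ and then the last packet, and gains $O = T_{k-1} - w_0 + w_{k-1}$. Here
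\[
\phi U - O = \phi^{k-2} + \eta/\phi \le \phi^{k-2} + \eta\phi^{k-1} = \eta\, w_{k-1} \le \eta U.
\]
In both cases, $O/U \ge \phi - \eta$.
\end{proof}

\subsection{The three-value setting}

With the values $1, 2, 5$, the three outcomes of the construction above have ratios at least $3/2$, $9/6$ and $12/8$. This is Hajek's bound $\theta_3 = 3/2$. We match it for arbitrary deadlines with a second algorithm, which uses no floors and changes no deadlines.

\begin{theorem}
\label{thm:three}
There is a deterministic $3/2$-competitive algorithm for instances with at most three distinct values. It need not know the values in advance, and its ratio is optimal.
\end{theorem}

\begin{proof}
Name the values seen so far $x < y < z$, starting from the lowest. While fewer than three have been seen, any condition involving a missing value is false. A packet of value $y$ or $z$ is \emph{heavy}. In this proof, we redefine $u$ by
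\[
u(0) = u(x) = 0, \qquad u(y) = y/4, \qquad u(z) = \min\{z/2, \ z - 3y/4\}.
\]
Put $\bar u(w) = w - u(w)$. Thus $\bar u(y) = 3y/4$ and $\bar u(z) = \max\{z/2, 3y/4\}$. Since $u(z) \ge z/4$, renaming the values when a new one appears never decreases $u(v_q)$ for any packet $q$.

Only slots with $o_s > 0$ will have covers. The backup set $B$ will contain only heavy packets, and we pad it with dummies when applying Lemma~\ref{lem:exchange}. The potential $u(B) + \sum_{s \ge t} (A_s - o_s)$ is zero at the start and at the end, and arrivals do not decrease it. It therefore suffices to show that, when $p$ is sent and the time advances, the quantity $u(B) + \sum_{s \ge t} A_s$ suffers a \emph{loss} of at most $3v_p/2$. If only dummies are pending, there is no loss.

For a value $\theta$, let $p_\theta$ be an earliest-deadline pending packet of value at least $\theta$. Any other pending packet of value at least $\theta$ can take over a slot assigned to $p_\theta$. If $p_z$ exists, we choose $P$ to contain it. This is possible because the greedy construction of $P$ may consider it first. Let $j$ be the cover of slot $t$, with $v_j = 0$ if there is none. The following three cases specify the algorithm and bound its loss.

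\paragraph{Case 1: $\ell \le x$.}
Set $\theta = z$ if $p_z$ exists and $z \ge \max\{2x, 3y/2\}$. Failing that, set $\theta = y$ if $p_y$ exists and $y \ge 2x$. Otherwise set $\theta = x$. Send $p = p_\theta$.

By~\eqref{eq:basic}, all heavy packets are in $P$. Deleting a first-segment packet of value $\ell$ makes $P$ feasible at time $t + 1$. Hence any set of pending heavy packets is feasible at time $t + 1$. In particular, a heavy packet that is no longer a cover may be added to $B$.

If $v_j < \theta$, the choice of $\theta$ gives $\bar u(v_j) \le \theta/2$, and the loss is at most $\bar u(v_j) + v_p \le 3v_p/2$. If $v_j \ge \theta$ and $p$ is a cover, then either $j = p$ or $j$ takes over the slot of $p$, and the loss is $v_p$. If $p$ is not a cover, the loss is at most $\bar u(v_j) + u(v_p)$. This is at most $3v_p/2$ for the following reasons.
\begin{itemize}
\item If $v_p = z$, then $\bar u(v_j) \le z$ and $u(z) \le z/2$.
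\item If $v_p = y$, then $\theta \ne z$. So $z < 2y$ if $p_z$ exists, and $\bar u(v_j) \le y$.
\item If $v_p = x$, then $\theta = x$. If a heavy packet is pending, then $y < 2x$, and also $z < 3x$ if $p_z$ exists. So $\bar u(v_j) \le 3x/2$.
\end{itemize}

\paragraph{Case 2: $\ell \ge y$, the packet $p_z$ exists, and either $z \ge 5y/2$ or $\rho(p_z) \ge y$.}
Send $p = p_z$. Fix a schedule of $B$, and let $b$ be its packet in slot $t$, if any. We free $j$ and $b$ from slot $t$. If one of them has value $z$, then $p$ either has just been freed or can be replaced by that packet wherever it is used. The loss is at most $z + u(z) \le 3z/2$.

Otherwise, freeing $j$ and $b$ loses at most $5y/4$. If $z \ge 5y/2$, the total loss is at most $5y/4 + z \le 3z/2$. If $p$ is not a cover, it is at most $5y/4 + u(z) \le z + y/2 \le 3z/2$.

In the remaining case, $p$ is a cover and $\rho(p) \ge y$. Lemma~\ref{lem:exchange}(c), with $h = p$, gives a schedule of heavy packets other than $p$, with deadlines at most $\gamma(p)$, that fills the slots $t + 1, \ldots, \gamma(p)$. Cover the slot vacated by $p$ with the packet that this schedule assigns to it. If that packet was covering another slot, repeat with the newly vacated slot. No packet moves twice, so the process ends with a heavy packet $q$ that was not a cover. Remove $q$ from $B$ if necessary. We recover at least $\bar u(v_q) \ge 3y/4$, and the loss is again at most $z + y/2$.

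\paragraph{Case 3: all other situations.}
Send $p = p_y$. Here $\ell = y$, because $\ell = z$ would give $\rho(p_z) = z$. Every pending packet $q$ of value $z$ is therefore in $P$ and has $\rho(q) \le \rho(p_z) < y$, so it lies outside the first segment. It follows that $p$ and all first-segment packets have value $y$.

We can remove $p$ from $B$ and make $B$ feasible at time $t + 1$ with a total loss of at most $y/4$. If $p \notin B$, use Lemma~\ref{lem:exchange}(b). If $p \in B$, delete it and let the packet scheduled in slot $t$, if any remains, take over its slot.

Assume that $p$ is not a cover. If $v_j \le y$, the loss is at most $5y/4$. If $v_j = z$, we first insert $j$ into $B$ by Lemma~\ref{lem:exchange}(a), which displaces no heavy packet. Since $z < 5y/2$, the loss is at most $\bar u(z) + y/4 \le 3y/2$.

Assume that $p$ is a cover. If $j$ is heavy, then either $j = p$ or $j$ takes over the slot of $p$, and the loss is at most $5y/4$. Otherwise, free $j$ and advance $B$ by Lemma~\ref{lem:exchange}(b). If this drops a packet of value $y$, that packet takes over the slot of $p$. If it does not, then $B$ has lost nothing. The first segment has $\nx(t) - t + 1$ packets, so one of them is not the cover of a slot after $t$. It takes over the slot of $p$ and leaves $B$ if necessary. Either way, the loss is at most $v_j + y/4 \le 5y/4$.
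\end{proof}

\begin{thebibliography}{9}

\bibitem{Brualdi}
R.~A. Brualdi, Comments on bases in dependence structures, Bulletin of the Australian Mathematical Society 1 (1969) 161--167.

\bibitem{ChinFung}
F.~Y.~L. Chin, S.~P.~Y. Fung, Online scheduling with partial job values: Does timesharing or randomization help?, Algorithmica 37 (2003) 149--164.

\bibitem{DK}
C.~D\"urr, S.~Kamali, Randomized two-valued bounded delay online buffer management, arXiv:2004.14715 (2020).

\bibitem{EW}
M.~Englert, M.~Westermann, Considering suppressed packets improves buffer management in quality of service switches, SIAM Journal on Computing 41 (2012) 1166--1192.

\bibitem{GAP}
G.~Genalti, A.~Azize, V.~Perchet, Online packet scheduling with deadlines and learning, arXiv:2606.00835 (2026).

\bibitem{Hajek}
B.~Hajek, On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time, in: Proceedings of the Conference on Information Sciences and Systems, 2001, pp.~434--439.

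\bibitem{Kesselman}
A.~Kesselman, Z.~Lotker, Y.~Mansour, B.~Patt-Shamir, B.~Schieber, M.~Sviridenko, Buffer overflow management in QoS switches, SIAM Journal on Computing 33 (2004) 563--583.

\bibitem{Li}
F.~Li, A comprehensive study of an online packet scheduling algorithm, arXiv:1108.0388 (2011).

\bibitem{VCJS}
P.~Vesel\'y, M.~Chrobak, {\L}.~Je\.z, J.~Sgall, A $\phi$-competitive algorithm for scheduling packets with deadlines, SIAM Journal on Computing 51 (2022). Preliminary version in SODA 2019; arXiv:1807.07177.

\end{thebibliography}

\end{document}
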